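# Optimal Features for Binary Targets and Convex Quality Measures: A Short Proof of the Linear Time Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ examples with a binary label, and a convex quality measure that can be evaluated in constant time. Mampaey, Nijssen, Feelders, Konijn and Knobbe showed that the best interval of a presorted numeric attribute with $t$ split points can be found in $O(N+t)$ time, and the best subset of $d$ nominal values in $O(N+d)$ time. We give a short, elementary proof of both bounds, with unit-cost integer arithmetic, which also covers quasiconvex measures. For intervals, the algorithm is essentially that of Bernholt, Eisenbrand and Hofmeister. We write it as one stack procedure applied twice, and replace its geometric analysis by one lemma applied twice. For value sets, the bound follows from a radix sort. Neither argument uses Minkowski sums, the correctness of a convex hull algorithm, or a bound on the size of a hull.

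**Keywords:** Binary features, subgroup discovery, decision trees, convex functions, coverage space, pool adjacent violators

## 1. Introduction

Decision tree learners and subgroup discovery systems repeatedly ask which condition on an attribute says the most about a target. Take a lender who studies which loans default. A useful condition might be an interval, such as $\mathit{Income}\in\,]20,35]$, or a value set, such as $\mathit{Purpose}\in\{\textit{car},\textit{travel}\}$. A quality measure scores each condition by the numbers of positive and negative examples that it covers.

There are quadratically many intervals and exponentially many value sets. The main result of Mampaey et al. [2015] is that, for a binary target and a convex measure with constant evaluation time, both searches are nevertheless linear. On $N$ examples, an optimal interval of a presorted attribute with $t$ split points can be found in $O(N+t)$ time, and an optimal subset of $d$ values in $O(N+d)$ time. This article gives a simpler proof of that result (Properties 1 and 2).

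For *intervals*, we follow a single optimal interval through the computation. Convexity supplies a threshold $\lambda$ such that, possibly after exchanging the classes, every piece that can be cut off this interval has a rate of positives above $\lambda$, and every piece that can be attached has a rate below $\lambda$. We describe a stack procedure that cannot merge across the start of such an interval too early. Run backwards, it marks the right endpoint. Run forwards with those marks, it produces the interval. The algorithm never needs to know $\lambda$.

For *value sets*, the same threshold shows that it suffices to sort the values by their rates. These rates are fractions with denominators at most $N$, so they can be sorted as two-digit integers.

Section 2 compares the argument with earlier ones, and Section 3 fixes notation. Section 4 derives the threshold, and Sections 5 and 6 prove the two bounds. Section 7 is an independent supplement that recovers the running times of the particular algorithms of Mampaey et al. Section 8 concludes.

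## 2. Related Work

**Subgroup discovery and decision trees.** Mampaey et al. [2015] build convex hulls bottom-up, using Minkowski sums and the scan of Graham [1972]. Their analysis rests on an $O(N^{2/3})$ bound on hull sizes, which they derive from Farey sets and the coprimality estimates of Nymann [1972]. That an optimal value set can be read off from the order of the rates is due to Breiman et al. [1984]. Mampaey et al. make that method linear by combining their counting bound with an entropy bound for sorting. We use instead the folklore device of scaling fractions to integers and radix sorting them.

**Optimal segments of sequences.** The closest earlier work is that of Bernholt et al. [2009]. They maximize a quasiconvex function of the length and sum of a segment in linear time, as a case of a more general theorem on constrained Minkowski sums. Jo and Köppl [2026] use that theorem to speed up the data structure of Sakai [2024] for maximum-sum segments with offsets.

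In the account of Huang et al. [2018], which we follow, the method of Bernholt et al. rests on three things:

1. incremental Graham scans, which maintain the hulls of the suffixes and prefixes of the cumulative sums;
2. an orientation test, which selects the pairs of hull vertices that can give a vertex of the constrained Minkowski sum;
3. a proof that the points deleted along the way contribute no later vertex.

Our interval algorithm is essentially theirs, expressed in terms of rates, and we claim no new running time. The contribution is the proof: Lemma 3 takes the place of all three ingredients. We are not aware of an earlier proof of this form.

Two further ideas are borrowed. Without its caps, our stack procedure is the pool-adjacent-violators algorithm of Ayer et al. [1955], a relative of the right-skew decomposition of Lin et al. [2002]. The cut-and-attach argument of Lemma 2 is standard for maximum-sum segments; see Ruzzo and Tompa [1999].

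## 3. Preliminaries and Notation

The data consist of $N\ge1$ examples, each positive or negative.

**Definition 1.** A set $G$ of $n_-$ negative and $n_+$ positive examples has *stamp point* $(n_-,n_+)$ and *size* $n=n_-+n_+$. If $n>0$, its *rate* is $\rho(G)=n_+/n$.

Stamp points lie in the *coverage space* $[0,N_-]\times[0,N_+]$, where $N_-$ and $N_+$ are the class totals. We identify a condition with the set of examples satisfying it.

**Definition 2.** A *quality measure* is a real function $\varphi$ on coverage space. It is *quasiconvex* if
$$\varphi(\theta a+(1-\theta)b)\le\max\{\varphi(a),\varphi(b)\}$$
for all points $a,b$ and all $\theta\in[0,1]$. A condition is *optimal* in a family if its stamp point maximizes $\varphi$ over that family.

Every convex measure is quasiconvex. For a numeric attribute, the family consists of all intervals $]l,r]$ with $l<r$ taken from a given set $T$ of at least two split points, which may include $\pm\infty$. For a nominal attribute, it consists of all subsets of the domain.

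As in Mampaey et al. [2015], the numeric attribute and $T$ are sorted in advance, and the nominal domain is known, say $\{1,\dots,d\}$. An evaluation of $\varphi$ takes constant time. So does an arithmetic operation, including integer division, on integers of logarithmic length.

## 4. Thresholds in Coverage Space

For a real number $\lambda$, define the *weight* of a stamp point by
$$w_\lambda=n_+-\lambda n .$$
Weights add over disjoint sets of examples. We call a nonempty set *high* if its rate exceeds $\lambda$, and *low* if its rate is below $\lambda$. Equivalently, high sets have positive weight and low sets have negative weight.

The following standard observation is all the geometry that Sections 5 and 6 need.

**Lemma 1.** Let $S$ be a finite nonempty set of stamp points and let $\varphi$ be quasiconvex. There are a maximizer $s^*$ of $\varphi$ over $S$ and a number $\lambda$ such that, possibly after exchanging the names of the classes, $s^*$ is the only maximizer of $w_\lambda$ over $S$.

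*Proof.* Each point of $S$ is a convex combination of vertices of the convex hull of $S$, so some vertex $s^*\in S$ maximizes $\varphi$. A vertex is the only maximizer over $S$ of some linear function $\alpha n_++\beta n_-$. This amounts to finitely many strict inequalities, so a small perturbation ensures $\alpha\ne\beta$. Name the classes so that $\alpha>\beta$. Dividing the function by $\alpha-\beta$ gives $w_\lambda$ with $\lambda=-\beta/(\alpha-\beta)$. □

Exchanging the classes replaces every rate $\rho$ by $1-\rho$. Our algorithms try both choices, and always evaluate $\varphi$ on the true counts.

## 5. Interval Features

The intervals between consecutive split points are the *base intervals*. If one of them contains no examples, we keep it aside as a candidate; it represents all intervals with stamp point $(0,0)$. We number the nonempty base intervals $1,\dots,m$ from left to right. If $m=0$, nothing remains to be done.

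For $0\le i<j\le m$, the *run* $]i,j]$ is the union of base intervals $i+1,\dots,j$. It *starts* at $i$ and *ends* at $j$. The runs describe exactly the nonempty sets of examples covered by intervals, so it remains to find an optimal run.

**Definition 3.** A run $]i,j]$ is *$\lambda$-tight* if

1. the runs $]i,k]$ and $]k,j]$ are high whenever $i<k<j$, and
2. every run that ends at $i$ or starts at $j$ is low.

This definition is unchanged when left and right are reversed.

**Lemma 2.** Let $\varphi$ be quasiconvex. Possibly after exchanging the classes, some optimal run is $\lambda$-tight for some $\lambda$.

*Proof.* Apply Lemma 1 to the stamp points of all runs, and let $]i,j]$ have stamp point $s^*$. Shortening or lengthening it to another run changes its size, hence its stamp point, and therefore strictly lowers its weight. So a piece cut off at either end has positive weight, and a piece attached at either end has negative weight. □

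### 5.1. Algorithm

The procedure SCAN (Algorithm 1) reads the base intervals in order and keeps a stack of runs. In round $k$, a new run $B$ absorbs the top of the stack for as long as the rate of the top is at least $\rho(B)$ or at least a given *cap* $c_k$.

```
Algorithm 1: SCAN
Input:  a sequence of m base intervals, caps c[1], ..., c[m]
Output: reported runs, and numbers b[0], ..., b[m]

1  start with an empty stack;  b[0] ← −∞
2  for k = 1 to m do
3      B ← ]k−1, k];  report B
4      while the stack is nonempty and ρ(top) ≥ min(ρ(B), c[k]) do
5          B ← pop() ∪ B;  report B
6      push B;  b[k] ← ρ(B)
```

After round $k$, the runs on the stack partition $]0,k]$ in order. Their rates increase from bottom to top, because line 4 lets $B$ be pushed only onto an empty stack or a run of smaller rate.

Algorithm 2 uses the output of a backward scan as the caps of a forward scan.

```
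Algorithm 2: TWOSCANS

1  for each of the two namings of the classes do
2      run SCAN on the reversed sequence, with all caps +∞, to obtain b
3      c[k] ← b[m−k] for k = 1, ..., m
4      run SCAN on the original sequence, with caps c,
           and evaluate φ on every reported run
5  return the best run evaluated
```

One lemma describes both scans.

**Lemma 3.** Let $]i,j]$ be $\lambda$-tight, and run SCAN with caps such that $c_k>\lambda$ for all $i<k<j$. Then:

(a) $b_i<\lambda$, and $b_k>\lambda$ for all $i<k<j$;

(b) if also $c_j<\lambda$, then $]i,j]$ is reported.

*Proof.* The number $b_i$ is $-\infty$ or the rate of a run ending at $i$, so $b_i<\lambda$.

Consider the rounds $k$ with $i<k<j$. A first merge across position $i$ would join a run ending at $i$ to $B=\,]i,k]$. Line 4 forbids this, since that run is low while $\rho(B)$ and $c_k$ both exceed $\lambda$. Hence, after each such round, the stack holds a run that starts at $i$ and ends before $j$. This run is high, and so are all runs above it, because rates increase up the stack. In particular $b_k>\lambda$, which proves (a).

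Thus, when round $j$ begins, the runs between positions $i$ and $j-1$ (none if $j=i+1$) are at the top of the stack and are all high. If $c_j<\lambda$, each of them passes the test in line 4. So $B$ grows to $]i,j]$ and is reported. □

### 5.2. Correctness and Complexity Analysis

**Property 1.** For a binary target, a quasiconvex quality measure and a presorted numeric attribute, an optimal interval can be found in $O(N+|T|)$ time.

*Proof.* By Lemma 2, for one naming of the classes some optimal run $]i,j]$ is $\lambda$-tight. In the reversed sequence it is the $\lambda$-tight run $]m-j,m-i]$. Lemma 3(a), applied to the backward scan, gives $c_j<\lambda$, and $c_k>\lambda$ for $i<k<j$. These are the hypotheses of Lemma 3(b), so the forward scan reports $]i,j]$. Hence TWOSCANS returns an optimal run, which we compare with the empty candidate if there is one.

Merging the sorted examples with $T$ gives the counts of the base intervals in $O(N+|T|)$ time. Store each run with its endpoints and counts, so that joining two runs or comparing two rates takes constant time. Each of the four scans makes $m<|T|$ pushes, and hence at most $m$ pops. □

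## 6. Value Set Features

### 6.1. Algorithm

Values that occur in no example affect no stamp point, so we leave them out. Algorithm 3 is the method of Breiman et al. [1984] with an integer sort.

```
Algorithm 3: RADIXVALUESET

1  count the positive and negative examples of every value
2  give every occurring value v the key ⌊N² ρ(v)⌋
3  radix sort these values by key, in base N + 1
4  return the best prefix or suffix of the sorted list,
       the empty set included
```

### 6.2. Correctness and Complexity Analysis

**Property 2.** For a binary target, a quasiconvex quality measure and a known domain of $d$ values, an optimal value set can be found in $O(N+d)$ time.

*Proof.* Apply Lemma 1 to the stamp points of all value sets. Since weights add, the set of all high values maximizes $w_\lambda$. Its stamp point is therefore $s^*$, so it is optimal. For either naming of the classes, this set is a prefix or suffix of the values ordered by rate.

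Distinct rates $p/n$ and $p'/n'$ differ by at least $1/(nn')\ge1/N^2$, so the larger rate has a strictly larger key. Sorting by key therefore sorts by rate. The keys lie in $\{0,\dots,N^2\}$ and have two digits in base $N+1$. Two stable counting sorts, on the last digit and then on the first, order them in $O(N+d)$ time. Line 1 also takes $O(N+d)$ time, and line 4 takes $O(d)$ time using running totals. □

Equal keys correspond to equal rates, so the sort also groups ties. This gives Property 9 of Mampaey et al. [2015], which says that the method of Breiman et al. has a linear-time implementation.

## 7. Complexity of the Original Algorithms

The proof of the main result is complete. Mampaey et al. [2015] state it through the running times of two particular algorithms, BESTINTERVAL and BESTVALUESET (their Properties 5 and 8). These statements, too, can be proved without number theory. We use the classical count of short and long edges of a lattice polygon, an idea that goes back to Jarník [1926].

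**Lemma 4.** Let a convex polygon with integer vertices fit in an axis-parallel box whose width and height sum to at most $n$. For every real $r\ge1$, it has at most $9r^2+2n/r$ vertices.

*Proof.* This is clear for a point or a segment. Otherwise, the edge vectors, taken counterclockwise, are distinct integer vectors whose $\ell_1$-lengths sum to at most $2n$. At most $(2r+1)^2\le9r^2$ of them have length at most $r$, and at most $2n/r$ are longer. □

Taking $n=N$ and $r=N^{1/3}$ bounds the number of vertices of any hull of stamp points by $11N^{2/3}$, which gives their Property 2.

Both algorithms work upwards through a complete binary tree. Its $M$ leaves are the split points in order, or the values, padded to a power of two by repeated split points or unused values. A node stores the hull of the stamp points of the conditions $]-\infty,t]$ for the split points $t$ below it, or of all sets of values below it.

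After the initial counting, the work at a node consists of a constant number of operations on the polygons of its children: taking the hull of their union, taking their Minkowski sum or difference, and evaluating $\varphi$ on the resulting vertices. For two convex polygons given in cyclic order, each operation takes time linear in their total number of vertices [Preparata and Shamos, 1985; de Berg et al., 2008].

**Property 3.** For a binary target, BESTINTERVAL runs in $O(N+|T|)$ time and BESTVALUESET runs in $O(N+d)$ time.

*Proof.* It suffices to bound the total number of stored vertices. Lemma 4 applies at each node, with $n$ the number of examples between its first and last split point, or having one of its values. There are $M/2^h$ nodes of height $h$, and their numbers $n$ sum to at most $N$. With $r=2^{h/3}$, their polygons have at most
$$9\cdot2^{2h/3}\,\frac{M}{2^h}+\frac{2N}{2^{h/3}}=(9M+2N)\,2^{-h/3}$$
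vertices in total. The sum over $h\ge0$ is $O(M+N)$. □

## 8. Conclusions

For a binary target and a quasiconvex measure, some optimal feature is governed by a single threshold on the rate of positives. For value sets, this reduces the search to sorting small fractions. For intervals of a presorted attribute, it makes an optimal run tight, and one lemma shows that a backward scan followed by a forward scan reports every tight run. The linear running times then come from counting stack operations and from two counting sorts.
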